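# On the Number of Products and Shifted Solves Needed to Apply a Matrix-Valued Function of a Matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the computation of $y_i=\sum_jF_{ij}(T)b_j$, where the field of values of $T$ lies in a given compact convex set and $F$ is a $p\times m$ matrix function, continuous on this set and analytic in its interior. The matrix $T$ is accessible through products and shifted solves. Its adjoint is not, which is no restriction if $T$ is Hermitian. We attach to $F$ an explicit function $\Psi$ on the unit disc, formed from the block Hankel matrix of its Faber coefficients. A list of operations can suffice in the worst case, even for adaptive randomized algorithms, only if its Green potential dominates $\Psi-1$. Conversely, if it does, then an algorithm without inner products succeeds by using each operation twice. In the converse, the tolerance grows by a factor that is polynomial in $m+p$, in the degree of a polynomial approximant of $F$, and in a weighted length of the list. The factor two in the operation count is sharp. Since $\Psi$ is additive over independent problems, the result also determines, to the same precision, how much work such problems can share.

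*Subject Classification:* AMS(MOS): 65F10, 65F60, 41A20, 47B35, 68Q17.

## 1. Introduction

The cost of a Krylov subspace method for a single linear system is governed by the degree of a polynomial. For shifted Hermitian matrices $T+i\sigma I$, Freund [11] showed that $k$ steps of the minimal residual method give a relative residual of at most $2/(R^k+R^{-k})$. Here $R>1$ depends on the shift and on an interval containing the spectrum of $T$. No residual polynomial improves this bound on the interval by more than a factor two.

The same paper contains an observation that the degree does not explain [11, Proposition 3 and the comments following it]. If $T$ is real and $\sigma\neq0$, a suitable starting vector makes all Lanczos vectors real. Two coupled real systems with unrelated right-hand sides are then solved with only one real product per step. This raises the question of what the true cost is when several vectors are processed together. The general problem of this kind is to compute

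$$y_i=\sum_{j=1}^mF_{ij}(T)\,b_j\ ,\qquad i=1,\dots,p\ , \tag{1}$$

for a given matrix $F$ of functions. It includes families of shifted systems, Sylvester equations with one small coefficient matrix, the stage equations of implicit Runge–Kutta methods for linear problems, and the application of different matrix functions to different vectors.

For one vector, the connection between arbitrary algorithms and polynomial approximation is well developed. Nemirovsky [13] treated deterministic linear solvers. Building on Chewi et al. [7], Dereziński, Epperly, and Meyer [9] obtained lower bounds for randomized algorithms which, for linear systems, are sharp up to constant factors. Shamir [16] gave a simpler argument, and Chen et al. [6] extended it to complex spectra.

For several vectors, there are algorithms for particular $F$. Osborn [14] makes the residuals of shifted systems with different right-hand sides equal by interpolation, Soodhalter [18] uses block Krylov subspaces, and Appiah et al. [2] solve several Helmholtz problems with one wave equation. If all shifts may be chosen freely, one meets rational approximation with free poles, which is governed by Hankel singular values [1,12]. These values do not determine the number of products, since a resolvent has Hankel rank one however many products it requires. We are not aware of a characterization of the cost of (1) for general $F$.

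In this paper, we give one for matrices whose field of values lies in a compact convex set, for $F$ continuous on the set and analytic inside, and for algorithms that do not use the adjoint. We define a function $\Psi_{F,\varepsilon}$ on the unit disc by an $m\times m$ determinant. When only products are allowed, the result concerns the number

$$N(F,\varepsilon)=\sup_{0<|w|<1}\frac{\max\{0,\Psi_{F,\varepsilon}(w)-1\}}{\log(1/|w|)}\ . \tag{2}$$

In the worst case, every algorithm needs at least $N$ products for the tolerance $\varepsilon/\sqrt m$. On the other hand, $2\lceil N\rceil$ products suffice for the tolerance $c\,(m+p)^5d^{5/2}\varepsilon$, where $d$ is the degree of an $\varepsilon$-approximation of $F$. For a fixed $F$ that is analytic in a neighborhood of the set, the two tolerances differ only by a power of $\log(1/\varepsilon)$. For functions of low smoothness the gap is large, and the upper bound says little. The same function $\Psi$ governs every prescribed mixture of products and shifted solves.

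For independent problems the functions $\Psi$ add, and the supremum in (2) is taken afterwards. Thus problems that are hard at different points of the disc can share their products, while problems that are hard at the same point cannot. Freund's observation is an instance of the first case.

In Section 2, we define $\Psi$ and state the main theorem. The lower bound is proved in Section 3. In Section 4, we construct rational approximants with prescribed poles, and in Section 5 we turn them into an algorithm. Section 6 contains examples and shows that the constants are sharp.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $^*$ the adjoint. The open unit disc is $\mathbb D$ and its boundary is $\mathbb T$. Integrals over $\mathbb T$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to normalized arc length. $H^2_m$ is the Hardy space of $\mathbb C^m$-valued functions, $P_+$ is the projection onto it, and $P_-=I-P_+$. Gaussian vectors and matrices have independent complex normal entries of mean 0 and variance 1. The letter $c$ denotes absolute constants.

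## 2. The cost profile and the main theorem

Let $\Omega\subset\mathbb C$ be compact and convex with more than one point. Let $\lambda$ map $\mathbb D$ conformally onto the complement of $\Omega$ in the Riemann sphere, with $\lambda(0)=\infty$. This map extends continuously to $\mathbb T$. The Faber polynomials $\Phi_k$ are determined by $\Phi_k(\lambda(w))=w^{-k}+O(w)$. In the Hermitian case $\Omega=[-1,1]$, we take $\lambda(w)=(w+1/w)/2$, and $\Phi_k$ is twice the $k$th Chebyshev polynomial for $k\ge1$.

An $n\times n$ matrix $T$ is called *admissible* if its field of values lies in $\Omega$. We use two known estimates for such matrices, due to Beckermann [4] and to Crouzeix and Palencia [8]:

$$\|\Phi_k(T)\|\le2\ ,\qquad \|F(T)\|\le(1+\sqrt2)\,\|F\|_\Omega\ . \tag{3}$$

Here $F$ is any matrix polynomial, $F(T)$ is the block matrix $(F_{ij}(T))$, and $\|F\|_\Omega=\max_{x\in\Omega}\|F(x)\|$. From now on, $F$ is a $p\times m$ matrix function, continuous on $\Omega$ and analytic in its interior. It is a uniform limit of polynomials, so $F(T)$ is defined and satisfies (3). With stacked vectors, (1) reads $y=F(T)b$.

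For $a\in\mathbb D$, set

$$r_0(x)=x\ ,\qquad r_a(x)=\frac1{x-\lambda(a)}\quad(a\ne0)\ ,\qquad B_a(w)=\frac{w-a}{1-\bar aw}\ .$$

A *budget* is a finite list $Z$ of points of $\mathbb D$, with repetitions allowed. An entry $a$ pays for one operation $v\mapsto r_a(T)v$. This is a product if $a=0$ and a shifted solve otherwise. The Blaschke product and the Green potential of the budget are

$$B_Z=\prod_{a\in Z}B_a\ ,\qquad G_Z=-\log|B_Z|\ .$$

An algorithm knows $\Omega$, $F$, $Z$, and $b$, and it learns about $T$ only by spending entries of $Z$. It may choose their order and the vectors $v$ adaptively, use random numbers, and perform any other measurable computation exactly and free of charge.

We say that $Z$ *suffices for the tolerance* $\eta$ if for every $n$ there is an algorithm whose output satisfies

$$\|y-F(T)b\|\le\eta\,\|b\|$$

with probability at least $1/2$, for each admissible $T$ and each $b$. The least number of products that suffices, without any solves, is denoted by $Q(F,\eta)$.

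Next, let $f=F\circ\lambda$ on $\mathbb T$, and let $F_k=\int_{\mathbb T}f(\zeta)\zeta^k$ be the Faber coefficients of $F$. The Hankel operator $Hu=P_-(fu)$ on $H^2_m$ has the block matrix $(F_{i+j+1})_{i,j\ge0}$, and $\|H\|\le\|F\|_\Omega$. For $w\in\mathbb D$, put

$$\kappa_w(\zeta)=\frac{\sqrt{1-|w|^2}}{1-\bar w\zeta}\ ,\qquad V_w:\mathbb C^m\to H^2_m\ ,\quad V_wv=\kappa_wv\ .$$

Then $V_w$ is an isometry, and $V_w^*u=\sqrt{1-|w|^2}\,u(w)$. For $\varepsilon>0$, we define the *cost profile* of $F$ by

$$\Psi_{F,\varepsilon}(w)=-\tfrac12\log\det\big(V_w^*M^{-1}V_w\big)\ ,\qquad M=I+\varepsilon^{-2}H^*H\ . \tag{4}$$

**Proposition 1.** *a) $\Psi_{F,\varepsilon}$ is continuous, and $0\le\Psi_{F,\varepsilon}\le\frac m2\log(1+\varepsilon^{-2}\|F\|_\Omega^2)$.*

*b) The profile of a block diagonal function is the sum of the profiles of its blocks.*

*c) If $m=1$, then*

$$e^{-\Psi_{F,\varepsilon}(w)}=\max_{0\ne u\in H^2_1}\frac{\sqrt{1-|w|^2}\,|u(w)|}{(\|u\|_2^2+\varepsilon^{-2}\|Hu\|_2^2)^{1/2}}\ . \tag{5}$$

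*d) If $\|F-\tilde F\|_\Omega\le\varepsilon$ and $\tilde\varepsilon\ge\sqrt{2m}\,\varepsilon$, then $\Psi_{\tilde F,\tilde\varepsilon}\le\Psi_{F,\varepsilon}+\frac12$.*

*Proof.* Parts a) and b) are read off from (4), and c) is the Cauchy–Schwarz inequality in the inner product defined by $M$. For d), note that $\|\tilde Hu\|_2^2\le2\|Hu\|_2^2+2\varepsilon^2\|u\|_2^2$. Hence $\tilde M\le(1+1/m)M$, and the profile grows by at most $\frac m2\log(1+1/m)\le\frac12$. ∎

We can now state the main result.

**Theorem 1.** *Let $F=\operatorname{diag}(F^{(1)},\dots,F^{(l)})$ be of size $p\times m$, continuous on $\Omega$ and analytic in its interior. The blocks may be rectangular, and $l=1$ is allowed. Let $\varepsilon>0$.*

*a) If the budget $Z$ suffices for the tolerance $\varepsilon/\sqrt m$, then*

$$\Psi_{F,\varepsilon}\le G_Z+1\quad\text{on }\mathbb D\ . \tag{6}$$

*b) Conversely, let $Z$ satisfy (6), and let $Z'$ be a budget with $\Psi_{F^{(j)},\varepsilon}\le G_{Z'}+1$ for every $j$. The choice $Z'=Z$ is always possible. Let $d\ge1$ be such that some matrix polynomial of degree at most $d$ is within $\varepsilon$ of $F$ on $\Omega$. Then the concatenated budget $(Z,Z')$ suffices for the tolerance*

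$$c\,(m+p)^4\,d^{3/2}\,d_1\,\varepsilon\ ,\qquad\text{where}\quad d_1=d+\sum_{a\in(Z,Z')}\frac1{1-|a|}\ .$$

*The algorithm in b) is deterministic and uses no inner products.*

**Corollary 1.** *In the setting of Theorem 1, and with $N$ defined by (2),*

$$Q\big(F,\varepsilon/\sqrt m\big)\ge N(F,\varepsilon)\ , \tag{7}$$

$$Q\big(F,c\,(m+p)^5d^{5/2}\varepsilon\big)\le\lceil N(F,\varepsilon)\rceil+\max_j\lceil N(F^{(j)},\varepsilon)\rceil\le2\lceil N(F,\varepsilon)\rceil\ . \tag{8}$$

*Proof.* A budget of $L$ products has the potential $L\log(1/|w|)$, which gives (7). If the middle term of (8) is less than $md$, we apply Theorem 1 b) with $d_1\le(m+1)d$. Otherwise, we apply the approximating polynomial directly, with $md$ products, and use (3). ∎

*Remark 1.* The gap between the counts in (7) and (8) comes from the largest single block. If all $l$ blocks are equal, then $N(F,\varepsilon)\ge l\,N(F^{(1)},\varepsilon)$, so the ratio of the counts is at most $1+1/l$, apart from rounding.

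*Remark 2.* Condition (6) is linear in the multiplicities of the entries of $Z$. Suppose that finitely many shifted matrices have been factored and that each operation has a price. The cheapest budget is then described by a linear program with one constraint for each $w$, up to rounding, the factor two, and the change of tolerance in Theorem 1.

## 3. The lower bound

First, we describe what can be computed with fixed coefficients. Let $\mathcal S_0$ be the space of constant row vectors of length $m$. Let $a_1,a_2,\dots$ be entries of $Z$, each taken at most once, and set

$$\mathcal S_i=\mathcal S_{i-1}+\mathbb C\,r_{a_i}u_i\quad\text{with some}\quad u_i\in\mathcal S_{i-1}\ . \tag{9}$$

A $p\times m$ rational matrix $P$ is called *$Z$-computable* if its rows lie in the last space of such a chain.

The following reduction uses a random change of basis that is revealed step by step, as in [17,7,9,16]. Eigenvalues of high multiplicity allow us to carry it out without any loss in the number of operations.

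**Proposition 2.** *Suppose that $Z$ suffices for the tolerance $\eta$. Then, for every probability measure $\mu$ on $\Omega$, there is a $Z$-computable $P$ with*

$$\int\|F-P\|_F^2\,d\mu\le2m\eta^2\ .$$

*Proof.* The entries of $F$ and of all $Z$-computable matrices lie in one finite-dimensional space of continuous functions. By Carathéodory's theorem, some finitely supported probability measure induces the same inner product on this space as $\mu$. We may therefore assume that $\mu$ has masses $\mu_1,\dots,\mu_s$ at points $x_1,\dots,x_s\in\Omega$.

Let $L$ be the length of $Z$, choose an integer $k>4sm(L+p)$, and set $n=sk$. Write $\mathbb C^n$ as the sum of $s$ copies of $\mathbb C^k$, and put

$$T_0=\bigoplus_{\nu=1}^sx_\nu I_k\ ,\qquad b_j^0=(\sqrt{\mu_\nu}\,e_j)_{\nu=1}^s\ ,\qquad\mathcal V=\bigoplus_{\nu=1}^s\operatorname{span}\{e_1,\dots,e_m\}\ .$$

Then $\|b^0\|^2=m$. For every $Z$-computable $P$, the $p$ components of $(F-P)(T_0)b^0$ lie in $\mathcal V$, and

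$$\|(F-P)(T_0)b^0\|^2=\int\|F-P\|_F^2\,d\mu\ . \tag{10}$$

We run the algorithm on the admissible matrix $T=UT_0U^*$ and the vectors $b_j=Ub_j^0$, where $U$ is a Haar distributed unitary matrix.

The matrix $U$ can be generated during the run. Suppose that it has been revealed on a subspace $\mathcal Y$. Conditionally on the past, its restriction to $\mathcal Y^\perp$ is a uniformly distributed isometry onto $(U\mathcal Y)^\perp$. We may therefore proceed as follows, using independent Gaussian vectors $\xi_1,\dots,\xi_{L+p}\in\mathbb C^n$.

- To reveal $Ux$ for $x\notin\mathcal Y$, map the normalized component of $x$ in $\mathcal Y^\perp$ to a uniformly distributed unit vector of $(U\mathcal Y)^\perp$. This adjoins $x$ to $\mathcal Y$.
- To reveal $U^*v$ for $v\notin U\mathcal Y$, take the next unused $\xi_i$, and map its normalized component in $\mathcal Y^\perp$ to the normalized component of $v$ in $(U\mathcal Y)^\perp$. This adjoins $\xi_i$ to $\mathcal Y$.

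We first reveal the vectors $Ub_j^0$. For an operation $r_a(T)v$, we reveal $U^*v$ and then the image of $r_a(T_0)U^*v$. At the end, we reveal $U^*y_1,\dots,U^*y_p$. At most $L+p$ of the $\xi_i$ are needed.

Let $\Xi=\bigoplus_\nu\Xi_\nu$, where $\Xi_\nu\subset\mathbb C^k$ is spanned by the $\nu$th blocks of all $\xi_i$. This space contains the $\xi_i$ and is invariant under every $r_a(T_0)$. By induction, after $i$ operations,

$$\mathcal Y\subset\{u(T_0)b^0\mid u\in\mathcal S_i\}+\Xi$$

for some chain (9). Hence there is a $Z$-computable $P$, depending on the run, such that $U^*y_i-(P(T_0)b^0)_i\in\Xi$ for all $i$.

Let $\vartheta$ be the norm of the product of the orthogonal projections onto $\Xi$ and $\mathcal V$. A vector $v\in\mathcal V$ has distance at least $\sqrt{1-\vartheta^2}\,\|v\|$ from $\Xi$. With (10), we obtain

$$\|y-F(T)b\|^2\ge(1-\vartheta^2)\int\|F-P\|_F^2\,d\mu\ .$$

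Each $\Xi_\nu$ is a uniformly distributed subspace of dimension $L+p$. Bounding $\vartheta$ by the Frobenius norm gives $\mathbb E\,\vartheta^2\le sm(L+p)/k<1/4$. Thus $\vartheta^2\le1/2$ with probability greater than $1/2$. The algorithm succeeds with probability at least $1/2$, so both events occur in some run. The matrix $P$ of that run has the required property. ∎

**Proposition 3.** *For every $Z$-computable $P$ and every $w\in\mathbb D$,*

$$\int_{\mathbb T}\|f-P\circ\lambda\|_F^2\,|\kappa_w|^2\ \ge\ 2\varepsilon^2\big(\Psi_{F,\varepsilon}(w)-G_Z(w)\big)\ . \tag{11}$$

*Proof.* Along the chain (9), we construct $m\times m$ rational matrices $U_i$, analytic on $\overline{\mathbb D}$ and unitary on $\mathbb T$, with two properties: $\det U_i=B_{a_1}\cdots B_{a_i}$, and $(u\circ\lambda)U_i$ is bounded and analytic in $\mathbb D$ for all $u\in\mathcal S_i$.

Start with $U_0=I$. Given $U_{i-1}$, let $v=(u_i\circ\lambda)U_{i-1}$. Choose an orthogonal projection $\Pi$ of rank one with $v(a_i)(I-\Pi)=0$, and set

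$$U_i=U_{i-1}\,(I-\Pi+B_{a_i}\Pi)\ .$$

The only pole of $r_{a_i}\circ\lambda$ in $\mathbb D$ is a simple one at $a_i$, and the row $v\,(I-\Pi+B_{a_i}\Pi)$ vanishes there. So both properties persist.

Let $U$ be the last of these matrices, and define the isometry $J:\mathbb C^m\to H^2_m$ by $Jv=\kappa_wUv$. Then $V_w^*J=U(w)$, and $|\det U(w)|\ge e^{-G_Z(w)}$. Since $(P\circ\lambda)U$ is bounded and analytic,

$$HJv=P_-\big((f-P\circ\lambda)\,\kappa_wUv\big)\ .$$

Therefore $\|HJ\|_F^2$ is at most the integral in (11). Finally, we apply the inequality $|\det A_1^*A_2|^2\le\det(A_1^*A_1)\det(A_2^*A_2)$ to $A_1=M^{-1/2}V_w$ and $A_2=M^{1/2}J$. This gives

$$e^{-2G_Z(w)}\le e^{-2\Psi_{F,\varepsilon}(w)}\det\big(I+\varepsilon^{-2}J^*H^*HJ\big)\le e^{-2\Psi_{F,\varepsilon}(w)}\exp\big(\varepsilon^{-2}\|HJ\|_F^2\big)\ ,$$

and (11) follows. ∎

*Proof of Theorem 1 a).* Fix $w$, and let $\mu$ be the image under $\lambda$ of the probability measure with density $|\kappa_w|^2$ on $\mathbb T$. Proposition 2, with $\eta=\varepsilon/\sqrt m$, yields a $P$ for which the left-hand side of (11) is at most $2\varepsilon^2$. This gives (6). ∎

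## 4. Rational approximants with prescribed poles

In this section and the next, we assume the hypotheses of Theorem 1 b). Let $\tilde F=\sum_{k=0}^d\tilde F_k\Phi_k$ satisfy $\|F-\tilde F\|_\Omega\le\varepsilon$. Deleting its off-diagonal blocks does not increase the error, so we take it to be block diagonal. Set $q=m+p$, $\tilde\varepsilon=\sqrt{2m}\,\varepsilon$, and

$$h(w)=\frac1{\tilde\varepsilon}\sum_{k=1}^d\tilde F_kw^{-k}\ ,\qquad\Psi=\Psi_{\tilde F,\tilde\varepsilon}\ ,\qquad\psi=\max_j\Psi_{\tilde F^{(j)},\tilde\varepsilon}\ ,\qquad B=B_ZB_{Z'}\ .$$

By Proposition 1 d), the hypotheses imply

$$|B|\,e^{\Psi+\psi}\le e^3\quad\text{on }\mathbb D\ . \tag{12}$$

Our aim is to approximate $h$ by a rational matrix whose poles in $\mathbb D$ are paid for by the zeros of $B$. The first step expresses $\Psi$ through a spectral factorization.

**Proposition 4.** *There are matrix polynomials $\Theta$ and $X$, of sizes $m\times q$ and $p\times q$ and of degree at most $d$, with the following properties.*

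*a) The $q\times q$ matrix $\begin{pmatrix}\Theta\\h\Theta+X\end{pmatrix}$ is unitary on $\mathbb T$.*

*b) $\det\big(\Theta(w)\Theta(w)^*\big)=e^{-2\Psi(w)}$ for $w\in\mathbb D$.*

*c) If $w\in\mathbb D$ and $\Theta(w)v=0$, then $\|X(w)v\|\le e^{\psi(w)}\|v\|$.*

*Proof.* It is enough to treat one block, so that $\psi=\Psi$. The general case follows by taking direct sums. Let

$$K=\begin{pmatrix}I_m&0\\h&I_p\end{pmatrix}\ .$$

On $\mathbb T$, both $K^*K$ and its inverse are positive definite Laurent polynomials with exponents between $-d$ and $d$. By the matrix Fejér–Riesz theorem [15], $K^*K=W^*W$ on $\mathbb T$, where $W$ is a polynomial of degree at most $d$ that is nonsingular on $\overline{\mathbb D}$.

Since $|\det W|=1$ on $\mathbb T$, the maximum principle for $\det W$ and its reciprocal shows that $\det W$ is a unimodular constant. Hence $W^{-1}$ is a polynomial. Its degree is at most $d$, because $W^{-1}=(K^*K)^{-1}W^*$ on $\mathbb T$. We partition

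$$W^{-1}=\begin{pmatrix}\Theta\\X\end{pmatrix}\ ,\qquad W=(W_1\ \ W_2)\ .$$

The matrix in a) is $KW^{-1}$, which is unitary on $\mathbb T$.

For $u\in H^2_m$, the solutions $x\in H^2_q$ of $\Theta x=u$ are the functions $x=W_1u+W_2v$ with $v\in H^2_p$. They satisfy $\|x\|_2^2=\|u\|_2^2+\|hu+v\|_2^2$. The minimum over $v$ is

$$\|u\|_2^2+\|P_-(hu)\|_2^2=(Mu,u)\ ,$$

where $M$ is the operator in (4) for $\tilde F$ and $\tilde\varepsilon$. On the other hand, multiplication by $\Theta$ is a surjective operator $\mathcal T:H^2_q\to H^2_m$, so this minimum equals $((\mathcal T\mathcal T^*)^{-1}u,u)$. Therefore $M^{-1}=\mathcal T\mathcal T^*$. Since $\mathcal T^*(\kappa_wv)=\kappa_w\Theta(w)^*v$, we get $V_w^*M^{-1}V_w=\Theta(w)\Theta(w)^*$. This proves b).

At every point of $\mathbb D$, the matrix $W^*W$ has determinant 1. Its trailing block is $W_2^*W_2$, and the leading block of its inverse is $\Theta\Theta^*$. Jacobi's identity for complementary minors gives $\det(W_2^*W_2)=e^{-2\Psi}$. Moreover, $W_2^*W_2=I$ on $\mathbb T$, so $\|W_2\|\le1$ in $\mathbb D$. The smallest singular value of $W_2(w)$ is thus at least $e^{-\Psi(w)}$. If $\Theta(w)v=0$, then $v=W_2(w)X(w)v$, and c) follows. ∎

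Next, we multiply $\Theta$ by a random matrix to make it square. This yields a rational approximant with simple poles. A single correction of rank one then removes all of them in favor of the zeros of $B$. The estimate (15) below adapts the argument by which Banks, Kulkarni, Mukherjee, and Srivastava [3] bound eigenvalue condition numbers through the area of a pseudospectrum.

**Proposition 5.** *There is a rational $p\times m$ matrix*

$$h_1=h_0+\frac{\alpha\beta}B$$

*with the following properties. The matrix $h_0$, the column $\alpha$, and the row $\beta$ are analytic at the zeros of $B$. The matrix $Bh_1$ is analytic on $\overline{\mathbb D}$. Finally,*

$$\|h-h_1\|_1\le c\,q^{7/2}d^{3/2}\ . \tag{13}$$

*Proof.* Let $Y$ be a Gaussian $q\times m$ matrix and $\xi$ an independent Gaussian row of length $m$. Put

$$D=\Theta Y\ ,\qquad\delta=\det D\ ,\qquad h_0=-XYD^{-1}\ ,\qquad\beta=\xi\operatorname{adj}D\ .$$

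The polynomial $\delta$ has degree at most $md$. Let $\mathcal A$ be the set of its zeros in $\mathbb D$.

*Step 1: estimates on the circle.* On $\mathbb T$ we have $h-h_0=D_1D^{-1}$, where $D_1=(h\Theta+X)Y$. By Proposition 4 a), at each point of $\mathbb T$ the matrices $D$ and $D_1$ are independent and Gaussian.

The norm of the $i$th row of $D^{-1}$ is the reciprocal of the distance from the $i$th column of $D$ to the span of the other columns. This distance is distributed as the modulus of a Gaussian scalar, so its reciprocal has mean $\sqrt\pi$. In particular, $\|D^{-1}\|_1$ is almost surely finite, and then $\delta$ has no zero on $\mathbb T$.

We write $D_1D^{-1}$ as a sum of $m$ products of a column and a row. We also use that each entry of $\operatorname{adj}D$ has second moment $(m-1)!$. This gives

$$\mathbb E\,\|h-h_0\|_1\le m\sqrt{\pi p}\ ,\qquad\mathbb E\,\|\beta\|_2^2=m^2\,(m-1)!\ . \tag{14}$$

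*Step 2: the zeros of $\delta$.* Fix $w\in\mathbb D$. The matrix $D(w)$ is $(\Theta(w)\Theta(w)^*)^{1/2}$ times a Gaussian $m\times m$ matrix. By Proposition 4 b) and Gram–Schmidt orthogonalization, $e^{2\Psi(w)}|\delta(w)|^2$ is distributed as $\gamma_1\cdots\gamma_m$, where the $\gamma_j$ are independent gamma variables of shape $j$. Since $\operatorname{Prob}(\gamma_1<t)\le t$ and $\mathbb E\,\gamma_j^{-1}=1/(j-1)$ for $j\ge2$,

$$\operatorname{Prob}\big(e^{\Psi(w)}|\delta(w)|<t\big)\le\frac{t^2}{(m-1)!}\ .$$

Thus, almost surely, $\delta$ does not vanish identically and has no zero in common with $B$.

Now integrate $(1-|w|)^{-1/2}/(\pi t^2)$ with respect to area over the set $\{w\in\mathbb D\mid e^{\Psi}|\delta|<t\}$. The mean of this integral is at most $8/(3(m-1)!)$. As $t\to0$, the part of the set near a simple zero $a$ has area asymptotic to $\pi t^2e^{-2\Psi(a)}|\delta'(a)|^{-2}$. Near a multiple zero, the area divided by $t^2$ tends to infinity. Fatou's lemma shows that almost surely all zeros in $\mathbb D$ are simple, and that

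$$\Sigma:=\sum_{a\in\mathcal A}\frac{e^{-2\Psi(a)}}{(1-|a|)^{1/2}\,|\delta'(a)|^2}\qquad\text{satisfies}\qquad\mathbb E\,\Sigma\le\frac8{3\,(m-1)!}\ . \tag{15}$$

*Step 3: removal of the poles.* At a simple zero $a$, the matrix $\operatorname{adj}D(a)$ has rank one. Write it as $v_a\ell_a$, with a row $\ell_a$ and a unit column $v_a$ satisfying $D(a)v_a=0$. Then $h_0$ has at most a simple pole at $a$, and

$$\operatorname{res}_ah_0=-\frac{X(a)Yv_a\,\ell_a}{\delta'(a)}\ ,\qquad\beta(a)=(\xi v_a)\,\ell_a\ .$$

Define

$$\alpha(w)=\sum_{a\in\mathcal A}\frac{\alpha_a}{w-a}\ ,\qquad\alpha_a=\frac{B(a)\,X(a)Yv_a}{\delta'(a)\,(\xi v_a)}\ .$$

The residues of $h_0$ and $\alpha\beta/B$ cancel at every $a\in\mathcal A$. This proves the assertions on analyticity.

*Step 4: the size of the correction.* Given $Y$, each $\xi v_a$ is a Gaussian scalar. Hence

$$\mathbb E\sum_{a\in\mathcal A}|\xi v_a|^{-1}\le\sqrt\pi\,md\ ,\qquad\text{and also}\qquad\mathbb E\,\|Y\|_F^2=qm\ . \tag{16}$$

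By Markov's inequality, we can fix $Y$ and $\xi$ such that each of the five random variables in (14)–(16) is at most six times the stated bound for its mean.

Since $\Theta(a)Yv_a=0$, Proposition 4 c) and (12) yield

$$\|\alpha_a\|\le\frac{e^3\,\|Y\|\,e^{-\Psi(a)}}{|\delta'(a)|\,|\xi v_a|}\ .$$

The norm $\|(w-a)^{-1}\|_1$ grows only logarithmically as $|a|\to1$, so it is at most $c\,(1-|a|)^{-1/4}$. Consequently,

$$\|\alpha\|_1\le c\,\|Y\|\,\Sigma^{1/2}\sum_{a\in\mathcal A}|\xi v_a|^{-1}\le\frac{c\,\sqrt{qm}\;md}{\sqrt{(m-1)!}}\ .$$

The polynomial $\beta$ has at most $md$ coefficients, so

$$\max_{\mathbb T}\|\beta\|\le\sqrt{md}\,\|\beta\|_2\le c\,\sqrt{md}\;m\sqrt{(m-1)!}\ .$$

The factorials cancel in the product. Since $|B|=1$ on $\mathbb T$, we obtain $\|\alpha\beta/B\|_1\le c\,q^{1/2}m^3d^{3/2}$. Together with the bound for $\|h-h_0\|_1$, this gives (13). ∎

*Remark 3.* For $m=p=1$, condition (12) says that $|B|\le e^3\|\Theta\|^2$. The construction is then related to Wolff's problem on ideals of bounded analytic functions, in which the exponent two is critical (see [20]).

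## 5. The algorithm. Proof of the upper bound

Let $w_1,\dots,w_L$ be the entries of $(Z,Z')$. For $k\ge1$, let $P_k$ be $\tilde\varepsilon$ times the Fourier coefficient of $w^{-k}$ in $h_1$. We approximate $F$ by

$$P=\tilde F_0+\sum_{k\ge1}P_k\Phi_k\ .$$

The passage from $h_1$ to $P$ is the Faber transform. For its use with scalar rational functions, see [10,5].

First, we estimate the error. The derivative of $\tilde B(w)=w^dB(w)$ is bounded by $2d_1$ on $\overline{\mathbb D}$. Hence $|\tilde B|\ge1/2$ for $\rho\le|w|\le1$, where $\rho=1-1/(4d_1)$. The function $\tilde B\,(h-h_1)$ is analytic on $\overline{\mathbb D}$, so its norm is subharmonic. It follows that $h-h_1$ is analytic in this annulus and that the mean of its norm on $|w|=\rho$ is at most $2\|h-h_1\|_1$. By Cauchy's estimate,

$$\|\tilde F_k-P_k\|\le2\tilde\varepsilon\rho^k\,\|h-h_1\|_1\ ,\qquad k\ge1\ ,$$

where $\tilde F_k=0$ for $k>d$. With (3) and (13), we obtain for every admissible $T$

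$$\|F(T)-P(T)\|\le(1+\sqrt2)\,\varepsilon+16\,d_1\tilde\varepsilon\,\|h-h_1\|_1\le c\,q^4d^{3/2}d_1\,\varepsilon\ . \tag{17}$$

It remains to compute $P(T)b$ within the budget. By Proposition 5, $P_k/\tilde\varepsilon$ is the sum of the residues of $w^{k-1}\alpha\beta/B$ at the zeros of $B$. Consider the $L$-dimensional space of scalar functions analytic near these zeros, modulo multiples of $B$. On it we define three linear maps:

- $S$ is multiplication by $w$.
- $C_2$ maps $v\in\mathbb C^m$ to the class of $\beta v$.
- $C_1$ maps the class of $u$ to the sum of the residues of $\tilde\varepsilon\,\alpha u/B$ at the zeros of $B$.

Then

$$P_k=C_1S^{k-1}C_2\ ,\qquad k\ge1\ . \tag{18}$$

In the Newton basis $1,\ w-w_1,\ (w-w_1)(w-w_2),\dots$, the matrix $S=(s_{ij})$ is lower triangular with $s_{ii}=w_i$.

Put $\chi(w)=w\lambda(w)$. This function is analytic in $\mathbb D$, and $\chi(0)\ne0$. The classical generating function $-w\lambda'(w)/(\lambda(w)-x)=\sum_{k\ge0}\Phi_k(x)w^k$ can be rewritten as

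$$\big(\chi(w)-xw\big)\sum_{k\ge1}\Phi_k(x)\,w^{k-1}=x-\chi'(w)\ .$$

We substitute the commuting matrices $S\otimes I$ and $I\otimes T$ for $w$ and $x$. The series converge absolutely, by (3) and since $|w_i|<1$. With (18), we arrive at

$$P(T)b=(\tilde F_0\otimes I)\,b+\big(C_1\otimes T-C_1\chi'(S)\otimes I\big)\,u\ ,$$

where $u$ solves

$$\big(\chi(S)\otimes I-S\otimes T\big)\,u=(C_2\otimes I)\,b\ . \tag{19}$$

This system is block lower triangular. Its $i$th diagonal block is $\chi(0)I$ if $w_i=0$, and $w_i(\lambda(w_i)I-T)$ otherwise. Forward substitution, with $t_i=Tu_i$, gives the following method.

**Algorithm 1.**

For $i=1,\dots,L$:

1) Set $v=\sum_{j=1}^m(C_2)_{ij}\,b_j+\sum_{j<i}\big(s_{ij}\,t_j-\chi(S)_{ij}\,u_j\big)$.

2) If $w_i=0$, compute $u_i=v/\chi(0)$ and $t_i=Tu_i$. Otherwise, compute $u_i=-(T-\lambda(w_i)I)^{-1}v/w_i$ and $t_i=\lambda(w_i)u_i-v/w_i$.

Finally:

3) Return $y=(\tilde F_0\otimes I)\,b+(C_1\otimes I)\,t-(C_1\chi'(S)\otimes I)\,u$.

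The $i$th pass uses exactly the operation paid for by $w_i$, and all coefficients are independent of $T$ and $b$. In view of (17), the proof of Theorem 1 is complete. ∎

*Remark 4.* We have counted only operations with $T$. The coefficients are obtained beforehand from a spectral factorization and the zeros of $\delta$, and this may require extended precision. We make no claim about the cost of that step, about storage, or about rounding errors.

## 6. Examples. Sharpness of the constants

For rational $F$, and hence for all systems of linear equations whose coefficients are polynomials in $T$ and whose coefficient matrix is nonsingular on $\Omega$, the profile is a ratio of finite determinants.

**Proposition 6.** *Let $F_k=C_1S^{k-1}C_2$ for $k\ge1$, where $S$ has its eigenvalues in $\mathbb D$. Let $E_1$ and $E_2$ solve $E_1-S^*E_1S=C_1^*C_1$ and $E_2-SE_2S^*=C_2C_2^*$. Then*

$$\Psi_{F,\varepsilon}(w)=\frac12\log\frac{\det(\varepsilon^2I+E_1E_2)}{\det\big(\varepsilon^2I+E_1B_w(S)E_2B_w(S)^*\big)}\ .$$

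*Proof.* For $u=\sum_ju_j\zeta^j$, let $\mathcal Cu=\sum_jS^jC_2u_j$. Then $H^*H=\mathcal C^*E_1\mathcal C$ and $\mathcal C\mathcal C^*=E_2$. Multiplication by $B_w$ is an isometry $J$ of $H^2_m$ onto the orthogonal complement of the range of $V_w$, and $\mathcal CJ=B_w(S)\mathcal C$. Since $M-I$ has finite rank, Jacobi's identity gives $\det(V_w^*M^{-1}V_w)=\det(J^*MJ)/\det M$. The formula now follows from $\det(I+A_1A_2)=\det(I+A_2A_1)$. ∎

For the rest of the paper, $\Omega=[-1,1]$, and we write $g(w)=\log(1/|w|)$.

Consider first the problem of [11], that is, $F(x)=1/(x-z)$ with a fixed $z=\lambda(a)$ and $R=1/|a|$. Proposition 6 gives

$$\Psi_{F,\varepsilon}(w)=\frac12\log\frac{\varepsilon^2+\|H\|^2}{\varepsilon^2+\|H\|^2|B_a(w)|^2}\ . \tag{20}$$

We evaluate (2) at $w=a$ and use [11, Theorem 4] for the upper bound. As $\varepsilon\to0$, both $N(F,\varepsilon)$ and $Q(F,\varepsilon)$ equal $\log(1/\varepsilon)/\log R+O(1)$. So the constant 1 in (7) is attained. In particular, for a fixed shift, the minimal residual method is optimal in the worst case among all randomized algorithms that use only products, up to a bounded number of steps.

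For nonreal $z$, the real form of this system is unitarily equivalent to $\operatorname{diag}((x-z)^{-1},(x-\bar z)^{-1})$. Its profile is the sum of two functions (20), with peaks at $a$ and $\bar a$. Each of them is at most the Green function with pole at its own peak, whatever $\varepsilon$ is. The second block therefore changes $N$ only by $O(1)$, in agreement with the saving observed in [11].

Next, we show that the factor two in (8) cannot be lowered, whatever power of $d$ is allowed in the tolerance.

**Theorem 2.** *For $s\ge2$, let $\varepsilon=4^{-s}$ and*

$$F=\sum_{k\ge1}2^{-k}\Phi_k+\sum_{k\ge1}2^{-ks}\Phi_{ks}\ .$$

*Then one can take $d=2s+2$. For every fixed $\tau\ge0$, as $s\to\infty$,*

$$N(F,\varepsilon)\le s+O(\log s)\ ,\qquad Q(F,d^{\,\tau}\varepsilon)\ge2s-O(\log s)\ .$$

*Proof.* We have $2^{-k}\le F_k\le2^{1-k}$ for $k\ge1$, which gives the value of $d$. With respect to the arcsine measure, a polynomial of degree $k$ has mean square distance at least $F_{k+1}^2\ge4^{-k-1}$ from $F$. The bound for $Q$ thus follows from Proposition 2.

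For the bound on $N$, put $\rho=1/2$. Then

$$P_-f=\frac\rho{\zeta-\rho}+\frac{\rho^s}{\zeta^s-\rho^s}\ .$$

The poles are the points $a$ with $a^s=\rho^s$. The residue is $a/s$ for $a\ne\rho$, and $(s+1)\rho/s$ for $a=\rho$. We use two test functions in (5).

The first is $u=(\zeta^s-\rho^s)\kappa_w$. It satisfies $Hu=0$ and $\|u\|_2\le5/4$, so

$$\Psi_{F,\varepsilon}(w)\le\log\frac{5/4}{|w^s-\rho^s|}\ .$$

For $|w|\ge3/4$, this is at most $s\,g(w)+1$. Now put $\omega=(w/\rho)^s-1$. If $|\omega|\ge1/(4s+4)$, then $|w^s-\rho^s|\ge|w|^s/(4s+5)$, and hence

$$\Psi_{F,\varepsilon}(w)\le s\,g(w)+\log(cs)\ . \tag{21}$$

If $|\omega|<1/(4s+4)$, we take

$$u(\zeta)=\rho^s\Big(1-\frac1{s+1}\sum_{j=0}^{s-1}(\zeta/\rho)^j\Big)\ .$$

This function equals $\rho^s/(s+1)$ at $\rho$ and $\rho^s$ at the other poles. Hence $Hu=\rho^{2s}/(\zeta^s-\rho^s)$, so that $\|Hu\|_2\le2\varepsilon$. Also $\|u\|_2\le1$. We have $w=a(1+\omega)^{1/s}$ for one of the poles $a$, and $|(1+\omega)^{j/s}-1|\le2|\omega|$ for $0\le j<s$. Therefore $|u(w)|\ge\rho^s/(2s+2)$, and (21) holds again.

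Since $g(w)\ge\log(4/3)$ for $|w|\le3/4$, the bound for $N$ follows. ∎

Finally, we evaluate $N$ for a family of functions that are not rational. It includes the propagators of the time-dependent Schrödinger equation.

**Theorem 3.** *Let $\varphi_1,\dots,\varphi_m$ be real on $[-1,1]$ and analytic in a neighborhood of it. Let $F^t=\operatorname{diag}(e^{it\varphi_1},\dots,e^{it\varphi_m})$. For real $\theta$, set*

$$s_j(\theta)=\max\{0,\varphi_j'(\cos\theta)\sin\theta\}\ ,\qquad\nu=\max_\theta\sum_{j=1}^ms_j(\theta)\ ,\qquad\nu_0=\max_{j,\theta}s_j(\theta)\ .$$

*If $\eta_t\to0$ and $\log(1/\eta_t)=o(t)$ as $t\to\infty$, then*

$$\nu\le\liminf_{t\to\infty}\frac{Q(F^t,\eta_t)}t\le\limsup_{t\to\infty}\frac{Q(F^t,\eta_t)}t\le\nu+\nu_0\ .$$

*Proof.* We apply (7) with $\varepsilon=\sqrt m\,\eta_t$ and (8) with $\varepsilon=\eta_t/t^3$. On a fixed ellipse around $[-1,1]$ we have $\|F^t\|=e^{O(t)}$, so $d=O(t)$ is possible. It is therefore enough to prove that $N(F^t,\varepsilon)/t\to\nu$ whenever $\varepsilon\to0$ and $\log(1/\varepsilon)=o(t)$. This statement also covers the single blocks. Write $f_j$, $H_j$, and $\Psi_j$ for the quantities belonging to the $j$th block.

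*Lower estimate.* Fix $\theta$ and $\tau>0$, and let $w=e^{-\tau/t+i\theta}$. Since $|f_j|=1$ on $\mathbb T$,

$$|(u,\kappa_w)|=|(f_ju,f_j\kappa_w)|\le\|u\|_2\,\|P_+(f_j\kappa_w)\|_2+\|H_ju\|_2\ .$$

By (5), it follows that $e^{-2\Psi_j(w)}\le\|P_+(f_j\kappa_w)\|_2^2+\varepsilon^2$.

Suppose that $s_j(\theta)>0$, and let $k=\lfloor ts_j(\theta)\rfloor$. On the arc of length $t^{-2/3}$ centered at $e^{i\theta}$, the function $\zeta^kf_j$ differs from a unimodular constant by $o(1)$. This arc carries all but $o(1)$ of the mass of $|\kappa_w|^2$. Hence

$$\|P_+(f_j\kappa_w)\|_2=\|P_+(\zeta^{-k}\kappa_w)\|_2+o(1)=|w|^k+o(1)\longrightarrow e^{-\tau s_j(\theta)}\ .$$

Thus $\liminf N/t\ge\sum_js_j(\theta)-1/\tau$. As $\theta$ and $\tau$ are arbitrary, $\liminf N/t\ge\nu$.

*Upper estimate.* Fix $j$ and $\tau>0$. Choose a real trigonometric polynomial $\varrho$ with $s_j<\varrho<s_j+\tau$. Add to it a constant in $[0,1/t]$ so that $t$ times its mean is an integer. Then

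$$v(e^{i\theta})=\exp\Big(it\int_0^\theta\varrho\Big)$$

extends analytically to $\mathbb C\setminus\{0\}$. At $\zeta=e^{-\gamma+i\theta}$ with small $\gamma>0$, Taylor expansion gives

$$\log|v|=-t\gamma\,\big(\varrho(\theta)+O(\gamma)\big)\ ,\qquad\log|f_jv|\le-t\gamma\,\big(\varrho(\theta)-s_j(\theta)+O(\gamma)\big)\ .$$

So there are $\gamma_0,\sigma>0$, independent of $t$, such that $|v|$ and $|f_jv|$ are at most $e^{-\sigma t}$ on $|\zeta|=e^{-\gamma_0}$. By Cauchy's estimate, $P_-(v\kappa_w)$ and $P_-(f_jv\kappa_w)$ are $O(e^{-\sigma t})$ for $|\zeta|\ge e^{-\gamma_0/2}$, uniformly in $w$. For $g(w)\le\gamma_0/2$, the function $u=P_+(v\kappa_w)$ therefore satisfies

$$\|u\|_2\le1\ ,\qquad\|H_ju\|_2=O(e^{-\sigma t})\ ,\qquad\sqrt{1-|w|^2}\,u(w)=v(w)+O(e^{-\sigma t})\ .$$

Choose $\gamma_1\le\gamma_0/2$, independent of $t$, so small that for $g(w)\le\gamma_1$ we have $|v(w)|\ge e^{-\sigma t/2}$ and the term $O(\gamma)$ above is at most $\tau/2$ in modulus. For these $w$ and large $t$, (5) yields

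$$\Psi_j(w)\le t\,g(w)\,\big(s_j(\arg w)+2\tau\big)+o(1)\ ,$$

uniformly in $w$. For $g(w)\ge\gamma_1$ the same bound holds for large $t$, because $\Psi_j=o(t)$ by Proposition 1 a). Summing over $j$, we get $\limsup N/t\le\nu+2m\tau$. As $\tau$ is arbitrary, the proof is complete. ∎

As an illustration, suppose that $e^{itT}$ is to be applied to $k_+$ vectors and $e^{-itT}$ to $k_-$ other vectors, with tolerances as in Theorem 3. Separate Chebyshev expansions [19] take $(k_++k_-+o(1))\,t$ products. Here $\nu=\max\{k_+,k_-\}$ and $\nu_0=1$. If $k_-=0$, no algorithm improves on the leading term of the separate expansions. If $k_+=k_-=k$, then $(k+1+o(1))\,t$ products suffice for all $2k$ vectors, and at least $(k-o(1))\,t$ are necessary.
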